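# IDENTIFIABLE SURFACES IN EXTENDED FORMULATIONS: LIMITS ON SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wright showed that a class-$C^2$ identifiable surface in the boundary of a convex set produces an open region on which the projection operator is continuously differentiable, is nondegenerate, and has a derivative that is invertible on the lineality space of the tangent cone. He conjectured a converse. We ask how much of the converse holds locally if the projection problem may be rewritten as a convex program with any finite number of extra variables, the point being projected entering linearly in the objective. The three properties always yield such a formulation with a class-$C^1$ identifiable surface. This is optimal: for each modulus of continuity $\omega$, we construct a convex set in $\mathbb R^3$ whose projection is $C^\infty$ and has all three properties on an open region, yet for which class $C^{1,\omega}$ is unattainable on a subset of positive measure. If second-order sufficiency is also required, then for each $p\ge2$ there is a real-analytic example for which class $C^p$ is attainable and class $C^{p+1}$ is not.

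**Key words.** identifiable surface, projection operator, extended formulation, sums of squares

**AMS subject classifications.** 90C25, 90C31, 52A20, 26B10

## 1. Introduction

This paper concerns the parametric problem

$$\min_{x\in\Omega}\ \tfrac12\|x\|^2-y^Tx, \tag{1}$$

in which $\Omega\subset\mathbb R^n$ is a closed convex set with nonempty interior. Its solution is the projection $P(y)$ of $y$ onto $\Omega$. Write $N(x)$ for the normal cone at $x$, and put $E(x)=\operatorname{span}N(x)$ and $L(x)=E(x)^\perp$. Thus $L(x)$ is the lineality space of the tangent cone. For (1), Dunn's nondegeneracy condition [7] reads

$$y-P(y)\in\operatorname{ri}N(P(y)). \tag{2}$$

Wright [16] introduced the following sets, which gradient projection and Newton-like methods identify in finitely many steps near a nondegenerate solution.

**Definition 1.** A connected set $S\subset\Omega$ is a *class-$C^p$ identifiable surface* if it is open in $\mathbb R^n$, or if $S\subset\partial\Omega$ and the following holds. For each $x\in S$ and $v\in\operatorname{ri}N(x)$, there are $C^p$ functions $g_1,\dots,g_r$ defined near $x$ such that

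(i) $S$ agrees near $x$ with their common zero set;

(ii) for $z\in S$ near $x$, the $\nabla g_i(z)$ are linearly independent elements of $N(z)$;

(iii) $v$ is a combination of the $\nabla g_i(x)$ with positive coefficients.

If $S\subset\partial\Omega$ and $p\ge2$, then $K=\bigcup_{x\in S}(x+\operatorname{ri}N(x))$ is open, and on $K$ the map $P$ is $C^{p-1}$ and has the following property [16, Lemma 2.2, Thm. 2.6].

**Definition 2.** $P$ is *regular* on an open set $K\subset\mathbb R^n\setminus\Omega$ if it is $C^1$ there and, for every $y\in K$, condition (2) holds and $P'(y)$ is invertible on $L(P(y))$.

Since $P'(y)$ is symmetric and vanishes on $E(P(y))$, the invertibility condition says that $\ker P'(y)=E(P(y))$.

For sets with smooth boundary, smoothness of $P$ is due to Holmes [11], and a converse to Fitzpatrick and Phelps [9]. Wright conjectured a general converse: if $P$ is $C^{p-1}$ on a connected open set $K$ and satisfies the invertibility condition, then $P(K)$ is a class-$C^p$ identifiable surface. Later work recast these surfaces in terms of partial smoothness [12]. Drusvyatskiy and Lewis [6] and Lewis and Liang [13] gave characterizations involving *constant rank*. Bolte, Daniilidis, and Lewis [3] proved generic existence for compact semialgebraic convex sets. Examples and criteria for nonexistence appear in [6] and in Wang, Ma, and Fattahi [15]. All of these results concern the problem in its original variables.

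The choice of variables matters. Consider

$$\Omega_1=\{(s,\zeta,\tau)\mid |s|\le\tfrac12,\ \ \tfrac12(1-b^2)s^2+b\zeta\le\tau\ \text{ for all } |b|\le\tfrac12\}.$$

By Lemma 4.1, its projection is analytic and regular near $(0,0,-1)$, with values $(s,bs^2,\frac12(1+b^2)s^2)$. These form a two-dimensional set pinched at the origin, so the conjecture fails as stated. One extra variable, $u=bs$, removes the pinch. The points then lie on the identifiable surface in $\mathbb R^4$ on which the two convex constraints $\frac12(s\mp u)^2\pm\zeta\le\tau$ are active.

We therefore ask whether every smooth regular projection comes locally from an identifiable surface of some convex program

$$\min_{z\in\hat\Omega}\ \ell_y(z):=G(z)-y^T\pi z, \tag{3}$$

where $\hat\Omega\subset\mathbb R^m$, the linear map $\pi$ sends the solution to $P(y)$, and $m$ is arbitrary. We call such a representation a *lift*. Section 2 gives the definition and derives necessary conditions. Our main results are these.

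* If $P$ is regular near $y^*$, there is a class-$C^1$ lift at $y^*$ with $m\le 2n^2+2n+1$ (Theorem 3.5).
* For each modulus $\omega$, there is a projection in $\mathbb R^3$, regular and $C^\infty$ on an open set, with no class-$C^{1,\omega}$ lift at any point of a subset of positive measure. For each $\alpha\in(0,1]$, class $C^{1,\alpha}$ can fail along a ray even when $\Omega$ is semialgebraic and $P$ is analytic (Theorem 4.2).
* For lifts that satisfy the second-order sufficient condition, every integer $p\ge2$ occurs as the best attainable class, at a point near which $P$ is regular and analytic (Theorem 4.3 and Corollary 4.4).

Lifts are usually studied for conic representations [8], where Scheiderer [14] obtained obstructions from nonnegative polynomials that are not sums of squares. Our third result applies that idea to smoothness. The pinched geometry of our examples resembles that of the function $\sqrt{x^4+y^2}$ in [6]. The work here lies in excluding all lifts at once.

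Throughout, $\mathbb B(x,r)$ is a closed Euclidean ball and $\Pi_V$ is the orthogonal projector onto a subspace $V$. The letters $c,C$ denote positive constants that may change from line to line. We put

$$h(y)=\max_{x\in\Omega}\big(y^Tx-\tfrac12\|x\|^2\big),\qquad \sigma(y,x)=h(y)-y^Tx+\tfrac12\|x\|^2 .$$

Then $h$ is convex, $\nabla h=P$, and

$$\sigma(y,x)\ge\tfrac12\|x-P(y)\|^2\qquad\text{for } x\in\Omega. \tag{4}$$

## 2. Lifts and their effect on the projection operator

**Definition 3.** A *class-$C^p$ lift at $y^*$* consists of a closed convex set $\hat\Omega\subset\mathbb R^m$ with nonempty interior, a class-$C^p$ identifiable surface $\hat S$ of $\hat\Omega$, a convex $C^p$ function $G$, and a linear map $\pi:\mathbb R^m\to\mathbb R^n$, such that

(a) for each $y$ near $y^*$, problem (3) has a solution $z(y)$ with $\pi z(y)=P(y)$, and $z(y)\to z^*:=z(y^*)$ as $y\to y^*$;

(b) $z^*\in\hat S$ and $v^*:=-\nabla\ell_{y^*}(z^*)\in\operatorname{ri}\hat N(z^*)$, where $\hat N$ is the normal cone to $\hat\Omega$.

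We require neither uniqueness of $z(y)$ nor $\pi\hat\Omega=\Omega$. If (2) holds at $y^*$, an identifiable surface of $\Omega$ through $P(y^*)$ gives a lift with $\pi=I$ and $G=\frac12\|\cdot\|^2$.

Let $g=(g_1,\dots,g_r)$ be supplied by Definition 1 for $(z^*,v^*)$, and let $\nabla g$ be the matrix with columns $\nabla g_i$. Then $v^*=\nabla g(z^*)\lambda^*$ with $\lambda^*>0$. If $\hat S$ is open, take $r=0$.

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A class-$C^1$ lift has *class $C^{1,\omega}$* if $g$ can be chosen so that $\nabla g$ and $\nabla G$ have modulus of continuity $O(\omega)$ near $z^*$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$. A class-$C^2$ lift has class $C^{1,\omega}$ for every $\omega$.

A lift with $p\ge2$ is *strong* if $\nabla^2G(z^*)+\sum_i\lambda_i^*\nabla^2g_i(z^*)$ is positive definite on the tangent space to $\hat S$ at $z^*$. This is Assumption 2 of [16].

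We begin with a version of Wright's identification argument that needs only first derivatives.

**Lemma 2.1.** *Given a class-$C^1$ lift at $y^*$, there is $C$ such that, for all $y$ near $y^*$, the point $z=z(y)$ lies in $\hat S$ and*

$$\operatorname{dist}(z'-z,T)\le C\,[\ell_y(z')-\ell_y(z)]\qquad\text{for all } z'\in\hat\Omega, \tag{5}$$

*where $T$ is the tangent space to $\hat S$ at $z$.*

*Proof.* The case $r=0$ is trivial. Put $v=-\nabla\ell_y(z)\in\hat N(z)$, so $v\to v^*$ as $y\to y^*$. Let $\bar z$ be a point nearest to $z$ in a small compact neighborhood of $z^*$ in $\hat S$. Then $\bar z\to z^*$.

Suppose that $z\ne\bar z$. The unit vector $e=(z-\bar z)/\|z-\bar z\|$ lies in the range of $\nabla g(\bar z)$. Since $\lambda^*>0$, there is $\delta>0$, independent of $y$, with $\nabla g(\bar z)\lambda^*+\delta e\in\hat N(\bar z)$. Monotonicity of $\hat N$ gives $(v-\nabla g(\bar z)\lambda^*)^Te\ge\delta$, which is impossible for $y$ near $y^*$.

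Hence $z\in\hat S$. It follows that $v\perp T$, so $v=\nabla g(z)\lambda$ with $\lambda\to\lambda^*$. By convexity of $G$,

$$\ell_y(z')-\ell_y(z)\ge-v^T(z'-z)=\sum_i\lambda_i\,|\nabla g_i(z)^T(z'-z)|,$$

which implies (5). □

The next result is the source of our main lower bound. If $P$ is nearly constant on a short segment, a lift forces it to be nearly constant on a longer segment of the same line.

**Lemma 2.2.** *Suppose that there is a class-$C^{1,\omega}$ lift at $y^*$. Then there are $C,t_0>0$ such that*

$$\|P(y+t'd)-P(y)\|^2\le\frac Ct\,\omega\big(\|P(y+td)-P(y)\|^{1/2}\big) \tag{6}$$

*whenever $\|y-y^*\|\le t_0$, $\|d\|=1$, $0<t\le t_0$, and $|t'|\le t_0$.*

*Proof.* Near $y^*$, the optimal value of (3) is concave and has the continuous supergradient $-P(y)$. It therefore differs from $-h$ by a constant. With $z=z(y)$, this gives, for small $|t|$,

$$\varphi(t):=h(y+td)-h(y)-t\,d^TP(y)=\max_{z'\in\hat\Omega}\big\{t\,d^T\pi(z'-z)-[\ell_y(z')-\ell_y(z)]\big\}. \tag{7}$$

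Let $T$ be as in Lemma 2.1, and put $\beta=\|\Pi_T\pi^Td\|$. The maximum defining $\varphi(t')$ is attained at $z'=z(y+t'd)$, and $\|z'-z\|\le1$ if $t_0$ is small. By (5),

$$|d^T\pi(z'-z)|\le\beta+C[\ell_y(z')-\ell_y(z)].$$

Thus $\varphi(t')\le\beta$ for small $t_0$. Since $\varphi(t')=\sigma(y+t'd,P(y))$, inequality (4) yields

$$\|P(y+t'd)-P(y)\|^2\le2\beta. \tag{8}$$

We may assume that $\beta>0$. Choose a unit vector $e\in T$ with $d^T\pi e=\beta$. For all $a>0$ below a fixed threshold, $\|g(z+ae)\|\le Ca\,\omega(a)$. Since $\nabla g(z^*)$ has full rank, there is $z'\in\hat S$ with $\|z'-z-ae\|\le Ca\,\omega(a)$. Also $\nabla\ell_y(z)^Te=0$, so $\ell_y(z')-\ell_y(z)\le Ca\,\omega(a)$. Substitution in (7) gives

$$\varphi(t)\ge ta\beta-Ca\,\omega(a).$$

Put $\varepsilon=\|P(y+td)-P(y)\|\le t_0$. Convexity of $h$ gives $\varphi(t)\le t\varepsilon\le\varepsilon$. Take $a=\sqrt\varepsilon$, or let $a\downarrow0$ if $\varepsilon=0$. Then

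$$t\beta\le\sqrt\varepsilon+C\omega(\sqrt\varepsilon)\le C\omega(\sqrt\varepsilon),$$

and (6) follows from (8). □

In particular, a class-$C^1$ lift forces (2) at all $y$ near $y^*$. Such a lift has class $C^{1,\omega}$ for some $\omega$. If (2) failed at $y$, we could choose $d$ pointing from $y$ into $P(y)+\operatorname{ri}N(P(y))$. The right side of (6) would then vanish for small $t$, while the left side would be positive for $t'<0$.

**Lemma 2.3.** *Given a strong class-$C^p$ lift at $y^*$, we have near $y^*$*

$$P'(y)=J(y)M(y)^{-1}J(y)^T, \tag{9}$$

*where $J$ is a $C^{p-1}$ matrix function with at most $m$ columns, and $M$ is continuous and positive definite.*

*Proof.* Let $\psi$ be a local $C^p$ parametrization of $\hat S$ with $\psi(0)=z^*$. By Lemma 2.1, $z(y)=\psi(\xi(y))$, where $\xi(y)$ is a critical point of $\ell_y\circ\psi$ that tends to $0$ as $y\to y^*$. Let $M(y)$ be the Hessian of $\ell_y\circ\psi$ there. The lift is strong, so $M(y^*)\succ0$. By the implicit function theorem, $\xi$ is $C^{p-1}$ and $M\xi'=J^T$, where $J(y)=\pi\psi'(\xi(y))$. Finally, $P'=J\xi'$. □

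## 3. Existence of class-$C^1$ lifts

Throughout this section, $P$ is regular on an open set containing $\mathbb B(y^*,3\rho)$. Put $Y=\mathbb B(y^*,\rho)$ and $X=P(Y)$. For $x,x'\in X$, define

$$D(x,x')=\min\{\sigma(y,x')\mid y\in Y,\ P(y)=x\}.$$

This function is lower semicontinuous, satisfies $D(x,x')\ge\frac12\|x'-x\|^2$, and tends to zero as $x'\to x$ with $x$ fixed. We abbreviate

$$\Delta x=x'-x,\qquad \Delta f=f(x')-f(x),\qquad R_f(x,x')=\Delta f-f'(x)\Delta x .$$

The obstacle is that $\dim L(x)$ can jump. We shall add coordinates $u(x)$ so that $\Delta x=A(x)\Delta u+O(D)$, where the matrix $A(x)$ has range in $L(x)$ and is nevertheless continuous. A convex extension theorem then produces the lift.

We first record some consequences of regularity. Let $y\in Y$ and $x=P(y)$. Within the convex set $(y+E(x))\cap\mathbb B(y^*,3\rho)$, the fiber $P^{-1}(x)$ is closed, and by (2) it is open. Hence

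$$P\equiv x\quad\text{on }(y+E(x))\cap\mathbb B(y^*,3\rho). \tag{10}$$

For $e\in E(x)$ with $\|e\|\le2\rho$, we obtain $0\le\sigma(y+e,x')=\sigma(y,x')-e^T\Delta x$. Therefore

$$\|\Pi_{E(x)}\Delta x\|\le D(x,x')/(2\rho). \tag{11}$$

For the same $e$, expanding $h(y+\eta)\le\frac12h(y+e+2\eta)+\frac12h(y-e)$ to second order in $\eta$ gives

$$P'(y)\preceq2P'(y+e). \tag{12}$$

Finally, $E(P(y))=\ker P'(y)$ and $Y$ is compact, so $E$ has closed graph over $X$. The sets

$$\Sigma_k=\{x\in X\mid\dim L(x)\le k\}$$

are thus closed, with $\Sigma_{-1}=\emptyset$ and $\Sigma_{n-1}=X$.

**Lemma 3.1.** *Let $y_b\in Y$, $b=P(y_b)$, and $\varepsilon>0$. Put $M=3P'(y_b)+\varepsilon\Pi_{E(b)}$. For all $x,x'\in X$ sufficiently near $b$,*

$$D(x,x')\ge\tfrac12\Delta x^TM^{-1}\Delta x .$$

*In particular, $\|\Pi_{E(b)}\Delta x\|^2=o(D(x,x'))$ as $x,x'\to b$.*

*Proof.* By (12), $P'\preceq2P'(y_b)\prec M$ on the compact set $Y\cap P^{-1}(b)$. Hence $P'\preceq M$ near that set. If $x$ is near $b$, then every $y\in Y\cap P^{-1}(x)$ is near that set. For the small vector $\eta=M^{-1}\Delta x$, Taylor's theorem gives

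$$0\le\sigma(y+\eta,x')\le\sigma(y,x')-\eta^T\Delta x+\tfrac12\eta^TM\eta .$$

This is the stated inequality. The last assertion follows because $\varepsilon$ is arbitrary. □

Next we construct a coordinate that measures displacement normal to $\Sigma_k$.

**Lemma 3.2.** *Let $Z=\Sigma_k\setminus\Sigma_{k-1}$ be nonempty. There are a constant $C$ and a map $\nu:\mathbb R^n\to\mathbb R^n$, of class $C^2$ off $\Sigma_{k-1}$ and with continuous restriction to $X$, such that*

(i) *$\|\nu(x')\|\le CD(a,x')$ for all $a\in\Sigma_k$ and $x'\in X$;*

(ii) *for $a\in Z$, the map $\nu'(a)$ vanishes on $L(a)$, the range of $I-\nu'(a)$ lies in $L(a)$, and $\|\nu'(a)\|\le2$;*

(iii) *each $a\in Z$ has an open neighborhood $U_a$ such that $\|R_\nu(x,x')\|\le CD(x,x')$ for all $x\in U_a\cap X$ and $x'\in X$.*

*Proof.* We first work near a point $b=P(y_b)\in Z$, with $y_b\in Y$. Write $E=E(b)$, $L=L(b)$, and $Q=P'(y_b)|_L$.

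For $e\in E$ with $\|e\|\le\rho$, let $f_e$ be the convex conjugate of the function $\eta\mapsto h(y_b+e+\eta)$ on $L$. At $\eta=0$, that function has gradient $\Pi_Lb$ and, by (12), Hessian at least $Q/2$. Thus $f_e$ is $C^2$ near $\Pi_Lb$, and

$$0\preceq\nabla^2f_e(\Pi_Lb)\preceq2Q^{-1},\qquad\nabla^2f_0(\Pi_Lb)=Q^{-1}. \tag{13}$$

Fix $e$. We claim that $P^{-1}(a)$ meets $y_b+e+L$ for all $a\in Z$ near $b$. Consider a sequence $a\to b$ in $Z$, and choose $y_a\in Y\cap P^{-1}(a)$. Along a subsequence, $y_a$ converges to a point of $y_b+E$. Moreover $E(a)\to E$, since the dimensions agree and the graph is closed. Hence $y_a+E(a)$ meets $y_b+e+L$ in a point that tends to $y_b+e\in\mathbb B(y^*,2\rho)$. The claim follows from (10).

If $P(y_b+e+\eta)=a$ with $\eta\in L$, conjugacy gives $\nabla f_e(\Pi_La)=\eta$. Consequently, for $a\in Z$ near $b$,

$$f_e(\Pi_La)=\tfrac12\|a\|^2-(y_b+e)^Ta,\qquad y_b+e+\nabla f_e(\Pi_La)\in P^{-1}(a). \tag{14}$$

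Choose an orthogonal basis $\{e_i\}$ of $E$ with $\|e_i\|=\rho$, and set

$$\nu_b(x)=\rho^{-2}\sum_i\big[e_i^Tx+f_{e_i}(\Pi_Lx)-f_0(\Pi_Lx)\big]e_i .$$

At $a\in Z$ near $b$, (14) shows that each bracket vanishes and has gradient in $E(a)$. Thus $\nu_b(a)=0$, and $\nu_b'(a)$ vanishes on $L(a)$. Since $\nu_b'(a)$ is the identity on $E$, it is the projector onto $E$ along $L(a)$. Its norm is at most $2$ near $b$, because $\nu_b'(b)=\Pi_E$.

By (13), the Hessian of $f_{e_i}-f_0$ lies between $-2Q^{-1}$ and $2Q^{-1}$ near $\Pi_Lb$. Lemma 3.1 therefore gives

$$\|R_{\nu_b}(x,x')\|\le C_0D(x,x'),\qquad C_0=6n/\rho, \tag{15}$$

for $x,x'\in X$ near $b$. It is essential that $C_0$ does not depend on $b$.

Choose a ball $\mathbb B(b,2r_b)$, disjoint from $\Sigma_{k-1}$, on which all these statements hold. Then choose an open neighborhood $V_b\subset\mathbb B(b,r_b)$ of $b$ on which $\|\nu_b\|\le r_b^2/2$. With $C_1=C_0+1/\rho+1$, we have

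$$\|\nu_b(x')\|\le C_1D(a,x')\qquad\text{for }a\in\Sigma_k,\ x'\in V_b\cap X. \tag{16}$$

For $a\in\mathbb B(b,2r_b)$, this follows from (15) and (11). For other $a$, it follows from $D(a,x')\ge r_b^2/2$.

We now patch the local maps. A partition of unity provides smooth functions $\theta_j\ge0$, compactly supported in sets $V_{b_j}$ and locally finite off $\Sigma_{k-1}$, whose sum is at most $1$ and equals $1$ on $Z$. Write $\nu_j=\nu_{b_j}$ and put $\nu=\sum_j\theta_j\nu_j$. Then (16) gives (i), which also gives continuity on $X$ at points of $\Sigma_{k-1}$. For $a\in Z$ we have $\nu'(a)=\sum_j\theta_j(a)\nu_j'(a)$, which gives (ii).

For (iii), use the identity

$$R_{\theta_j\nu_j}=\theta_j(x')R_{\nu_j}+(\Delta\theta_j)\,\nu_j'(x)\Delta x+R_{\theta_j}\,\nu_j(x).$$

Let $x,x'\to a\in Z$ within $X$. Only the finitely many $j$ with $a\in\operatorname{supp}\theta_j$ matter. For these, $\nu_j(x)\to0$, and Lemma 3.1 gives

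$$\|\nu_j'(x)\Delta x\|\le2\|\Pi_{E(a)}\Delta x\|+o(\|\Delta x\|)=o(\sqrt D).$$

It follows that

$$\|R_\nu(x,x')\|\le(C_0+o(1))D(x,x'). \tag{17}$$

On the other hand, (16), (ii), and (11) give

$$\|R_\nu(a,x')\|\le(C_1+1/\rho)D(a,x')\qquad\text{for all }x'\in X. \tag{18}$$

Take $C>C_1+1/\rho$. If (iii) failed at $a$, there would be violating pairs converging to some $(a,x')$. The case $x'=a$ contradicts (17). The case $x'\ne a$ contradicts (18), because $D$ is lower semicontinuous and $D(a,x')>0$. □

We now reproduce the increments of $\nu$ with coefficients that vanish on $\Sigma_k$. The proof uses interlaced families of scales, a device familiar from metric embeddings [1].

**Lemma 3.3.** *For $\nu$ as in Lemma 3.2, there are continuous maps $u_0,u_1:X\to\mathbb R^n$ and continuous functions $\beta_0,\beta_1:X\to\mathbb R$, all vanishing on $\Sigma_k$, such that*

$$\|\Delta\nu-\beta_0(x)\Delta u_0-\beta_1(x)\Delta u_1\|\le C'D(x,x') \tag{19}$$

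*for some $C'$ and all $x,x'\in X$.*

*Proof.* Put $r(x)=\operatorname{dist}(x,\Sigma_k)$ and take $r_0>\max_Xr$. Let $C$ be the constant in Lemma 3.2. Choose successively $0<r_{j+1}\le r_j/2$ so that, for $x,x'\in X$,

$$r(x')\le r_{j+1}\ \Longrightarrow\ (j+3)\|\nu(x')\|\le r_j^2, \tag{20}$$

$$r(x)\le r_{j+1},\ \ r(x')\ge r_j\ \Longrightarrow\ \|\nu(x')\|\le(C+1)D(x,x'). \tag{21}$$

Condition (20) can be met because $\nu$ is continuous and vanishes on $\Sigma_k$. Condition (21) can be met by Lemma 3.2(i), compactness, and lower semicontinuity of $D$.

For $x\notin\Sigma_k$, let $\delta(x)$ be the image of $r(x)$ under a decreasing homeomorphism $(0,r_0]\to[0,\infty)$ that sends $r_j$ to $j$. Put

$$I_0=\bigcup_{j\ge0}[20j,20j+1],\qquad I_1=I_0+10,\qquad\Gamma_i(t)=1+\operatorname{length}(I_i\cap[0,t]).$$

Choose continuous $\chi_0,\chi_1\ge0$ with $\chi_0+\chi_1=1$, such that $\chi_i$ vanishes within distance $2$ of $I_i$. Off $\Sigma_k$, define

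$$u_i=\Gamma_i(\delta)\,\nu,\qquad\beta_i=\chi_i(\delta)/\Gamma_i(\delta),$$

and extend both by zero. The $u_i$ are continuous by (20) and the bound $\Gamma_i(t)\le1+t$. The $\beta_i$ are continuous because $\Gamma_i(t)\to\infty$.

If $x\in\Sigma_k$, then (19) is Lemma 3.2(i). If $x'\in\Sigma_k$, its left side is zero. Otherwise, with $\delta=\delta(x)$ and $\delta'=\delta(x')$, the vector in (19) equals

$$\nu(x')\sum_i\chi_i(\delta)\Big(1-\frac{\Gamma_i(\delta')}{\Gamma_i(\delta)}\Big).$$

There are three cases.

* If $|\delta'-\delta|\le2$, this vector is zero.
* If $\delta'>\delta+2$, put $j=\lfloor\delta'\rfloor-1$. Then $r(x')\le r_{j+1}$ and $r(x)\ge r_j$, so $\|\Delta x\|\ge r_j/2$. By (20), the norm is at most $r_j^2\le8D(x,x')$.
* If $\delta'<\delta-2$, the norm is at most $\|\nu(x')\|$, and (21) applies with $j=\lfloor\delta\rfloor-1$. □

**Lemma 3.4.** *For some $l\le2n^2+n$, there are a continuous injection $u:X\to\mathbb R^l$, a continuous map $A:X\to\mathbb R^{n\times l}$, and a constant $C$ such that $\operatorname{range}A(x)\subset L(x)$ and*

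$$\|\Delta x-A(x)\Delta u\|\le CD(x,x')\qquad\text{for all }x,x'\in X. \tag{22}$$

*Proof.* Start with $u(x)=x$ and $A=I$. We obtain the range condition on $\Sigma_0,\dots,\Sigma_{n-1}$ in turn, keeping (22) and adding at most $2n$ coordinates at each step.

Suppose that the range condition holds on $\Sigma_{k-1}$ and that $Z=\Sigma_k\setminus\Sigma_{k-1}$ is nonempty. Apply Lemmas 3.2 and 3.3. For $a\in Z$, put $\delta_a=\operatorname{dist}(a,\Sigma_{k-1})$, or $\delta_a=1$ if $\Sigma_{k-1}$ is empty. Shrink $U_a$ so that, for $x\in U_a\cap X$,

$$\|x-a\|\le\delta_a/2,\qquad\|\nu'(x)\|\le3,\qquad\|\nu'(x)A(x)-\nu'(a)A(a)\|\le\delta_a .$$

Choose a continuous $\theta:X\setminus\Sigma_{k-1}\to[0,1]$ that equals $1$ on $Z$ and $0$ outside $\bigcup_aU_a$. Set $\theta=0$ and $\theta\nu'=0$ on $\Sigma_{k-1}$. Define

$$\tilde u=(u,u_0,u_1),\qquad\tilde A=\big[(I-\theta\nu')A,\ \ \theta\beta_0I,\ \ \theta\beta_1I\big].$$

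The range condition for $\tilde A$ holds on $\Sigma_{k-1}$ by induction, and on $Z$ by Lemma 3.2(ii). Inequality (22) persists with a new constant, because

$$\tilde A\Delta\tilde u-\Delta x=(I-\theta\nu')(A\Delta u-\Delta x)+\theta\Big(\sum_i\beta_i\Delta u_i-\Delta\nu\Big)+\theta R_\nu ,$$

with all coefficients evaluated at $x$.

It remains to check continuity of $\tilde A$ at $a_0\in\Sigma_{k-1}$. The functions $\theta\beta_i$ tend to zero there. If $x\to a_0$ with $x\in U_a$, then $\delta_a\to0$ and $a\to a_0$. Hence

$$\|\nu'(x)A(x)\|\le2\|\Pi_{E(a)}A(a)\|+\delta_a\to0,$$

because $E$ has closed graph and $A(a_0)^T$ vanishes on $E(a_0)$. □

We use the following consequence of a theorem of Azagra and Mudarra [2, Thm. 1.10]. *Let $U\subset\mathbb R^l$ be compact, let $f:U\to\mathbb R$, and let $H:U\to\mathbb R^l$ be continuous. If $f(\xi')-f(\xi)>H(\xi)^T(\xi'-\xi)$ for all distinct $\xi,\xi'\in U$, then there is a convex $F\in C^1(\mathbb R^l)$ with $F=f$ and $\nabla F=H$ on $U$.*

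**Theorem 3.5.** *If $P$ is regular near $y^*$, there is a class-$C^1$ lift at $y^*$ with $m\le2n^2+2n+1$. Its objective is linear, and $\hat\Omega$ is defined by $n+1$ convex $C^1$ inequalities with everywhere linearly independent gradients.*

*Proof.* Take $u$, $A$, and $C$ from Lemma 3.4. Let $Y_0=\mathbb B(y^*,\rho_0)$, where $\rho_0=\min(\rho,1/(4C))$. Choose affinely independent points $c_0,\dots,c_n\in Y_0$ with barycenter $y^*$. On the compact set $u(P(Y_0))$, define

$$f_i(u(x))=\tfrac12\|x\|^2-c_i^Tx,\qquad H_i(u(x))=A(x)^T(x-c_i).$$

Let $y\in Y_0$ and $x=P(y)$, and let $x'\in P(Y_0)$ be distinct from $x$. Since $y-x\in E(x)$, we have $A(x)^T(y-x)=0$. By (22),

$$f_i(u(x'))-f_i(u(x))-H_i(u(x))^T\Delta u=\sigma(y,x')+(y-c_i)^T(\Delta x-A(x)\Delta u)\ge\tfrac12D(x,x')>0 .$$

Hence each pair $(f_i,H_i)$ has a convex $C^1$ extension $F_i$. Set

$$\hat\Omega=\{(x,\tau,\xi)\mid F_i(\xi)+c_i^Tx\le\tau,\ i=0,\dots,n\},\qquad G=\tau,\qquad\pi(x,\tau,\xi)=x .$$

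The constraint gradients $(c_i,-1,\nabla F_i(\xi))$ are linearly independent. The set $\hat S$ on which all constraints are active is a graph over $\mathbb R^l$, and along it these gradients generate the normal cone. It is therefore a class-$C^1$ identifiable surface.

For $y$ near $y^*$, write $y=\sum_i\lambda_ic_i$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. Put $x=P(y)$ and $z(y)=(x,\frac12\|x\|^2,u(x))$. This point lies in $\hat S$ and depends continuously on $y$. Moreover,

$$\sum_i\lambda_i\big(c_i,-1,\nabla F_i(u(x))\big)=\big(y,-1,A(x)^T(x-y)\big)=(y,-1,0)=-\nabla\ell_y .$$

Thus $z(y)$ solves (3) with positive multipliers, and Definition 3 is satisfied. □

## 4. Smooth projections without smooth lifts

All our examples come from one family. Let $w\ge0$ be a $C^\infty$ function on $\mathbb R^k\times\mathbb R$ such that, for each $s$, the function $w(s,\cdot)$ is either everywhere positive or identically zero. Define $W(s,b)$ by

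$$W_{bb}=w,\qquad W(s,0)=W_b(s,0)=0 .$$

Choose $\epsilon\in(0,\frac12]$ so that $\|\nabla^2_{ss}W\|\le\frac12$ whenever $\|s\|,|b|\le\epsilon$. The set

$$\Omega_w=\{(s,\zeta,\tau)\in\mathbb R^{k+2}\mid\|s\|\le\epsilon,\ \ \tfrac12\|s\|^2+b\zeta-W(s,b)\le\tau\ \text{ for all }|b|\le\epsilon\}$$

is closed and convex, with nonempty interior. It is semialgebraic if $w$ is a polynomial. The set $\Omega_1$ of §1 corresponds to $w=s^2$.

For $\|s\|<\epsilon$, $|b|<\epsilon$, and $\mu>0$, put

$$x(s,b)=\big(s,\ W_b,\ \tfrac12\|s\|^2+bW_b-W\big),\qquad v(s,b)=(s-\nabla_sW,\ b,\ -1),$$

$$\Psi(s,b,\mu)=x(s,b)+\mu v(s,b).$$

**Lemma 4.1.** *$\Psi$ is a $C^\infty$ diffeomorphism onto a connected open set $K$ outside $\Omega_w$, and $P(\Psi(s,b,\mu))=x(s,b)$. On $K$, the projection is regular and $C^\infty$. It is real analytic there if $w$ is a polynomial.*

*Proof.* At $x(s,b)$, the active constraints are indexed by the maximizers of the concave function $b'\mapsto b'W_b(s,b)-W(s,b')$, one of which is $b$. By the subdifferential formula for a maximum, the corresponding vectors $v(s,b')$ generate the normal cone.

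If $w(s,\cdot)>0$, the cone is the ray through $v(s,b)$. If $w(s,\cdot)\equiv0$, then $W(s,\cdot)\equiv0$, and $\nabla_sW(s,\cdot)\equiv0$ because $W\ge0$. The cone is then generated by the two vectors $(s,\pm\epsilon,-1)$. In both cases $v(s,b)$ lies in its relative interior. This proves (2) and the formula for $P$.

The map $s\mapsto s-\nabla_sW(s,b)$ is strongly monotone, so $(s,b,\mu)\mapsto\mu v(s,b)$ is injective with nonsingular Jacobian. The latter map equals $(I-P)\circ\Psi$, and $I-P$ is nonexpansive. Hence $\Psi$ is also injective with nonsingular Jacobian, and the smoothness assertions follow from the inverse function theorem.

Finally, $\partial_bx=(0,w,bw)$. The rank of $P'$ is therefore $k+1$ in the first case above and $k$ in the second. In both, $\dim\ker P'=\dim N(x(s,b))$, which is the invertibility condition. □

We can now show that the class in Theorem 3.5 is the best possible.

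**Theorem 4.2.**

(i) *For every modulus $\omega$, there are a closed convex set $\Omega\subset\mathbb R^3$ and a connected open set $K$ on which $P$ is regular and $C^\infty$, such that no class-$C^{1,\omega}$ lift exists at any point of a subset of $K$ of positive Lebesgue measure.*

(ii) *For every $\alpha\in(0,1]$, there are a closed convex semialgebraic set $\Omega\subset\mathbb R^3$ and a connected open set $K$ on which $P$ is regular and real analytic, such that $K$ contains the points $(0,0,-\mu)$, $\mu>0$, and no class-$C^{1,\alpha}$ lift exists at any of them.*

*Proof.* Let $\phi\ge0$ be a $C^\infty$ function on $\mathbb R$ that is $1$-Lipschitz on $[-\frac12,\frac12]$ and has a nowhere dense zero set $\mathcal Z$. Let $\Theta$ be a $C^\infty$ function that vanishes at $0$, is positive and nondecreasing on $(0,\infty)$, and satisfies

$$\omega\big(\theta\sqrt{\Theta(\theta)}\big)=o(\theta^3)\qquad\text{as }\theta\downarrow0. \tag{23}$$

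Take $k=1$ and $\Omega=\Omega_w$, where

$$w(s,b)=\phi(s)\,\big[\Theta(\phi(s))+\Theta(\phi(b))\big].$$

We claim that there is no class-$C^{1,\omega}$ lift at $y^*=\Psi(s^*,b^*,\mu)$ when $s^*,b^*\in\mathcal Z\cap(-\epsilon,\epsilon)$.

Suppose that there is one, and take $t_0$ from Lemma 2.2. Let $s\to s^*$ through points outside $\mathcal Z$, and put $\theta=\phi(s)$. Then $\theta>0$ and $\theta\to0$. Define $y$, $t>0$, and a unit vector $d$ by

$$y=\Psi(s,b^*,\mu),\qquad y+td=\Psi(s,b^*+\theta,\mu).$$

Since

$$\Psi(s^*,b,\mu)=\big((1+\mu)s^*,\ \mu b,\ \tfrac12(s^*)^2-\mu\big), \tag{24}$$

we have $t/\theta\to\mu$ and $d\to(0,1,0)$. For $b\in[b^*,b^*+\theta]$, the Lipschitz bound gives $\phi(b)\le\theta$, so $w(s,b)\le2\theta\Theta(\theta)$. Integrating $\partial_bx$ yields

$$\|P(y+td)-P(y)\|\le4\theta^2\Theta(\theta). \tag{25}$$

Now fix $t'\in(0,t_0]$ with $b^*+t'/\mu<\epsilon$. By (24) and Lemma 4.1, eventually $P(y+t'd)=x(s',b')$, where $b'\to b^*+t'/\mu$. Since $\mathcal Z$ contains no interval,

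$$W_b(s,b')-W_b(s,b^*)\ge\theta\int_{b^*}^{b'}\Theta(\phi(b))\,db\ge c\theta .$$

The left side is at most $|W_b(s',b')-W_b(s,b^*)|+C|s'-s|$. These two differences are coordinates of $x(s',b')-x(s,b^*)$, so

$$\|P(y+t'd)-P(y)\|\ge c\theta. \tag{26}$$

Substituting (25) and (26) into (6) gives $\theta^3\le C\omega(\theta\sqrt{\Theta(\theta)})$. This contradicts (23) and proves the claim.

For (ii), take $\omega(t)=t^\alpha$, $\phi(s)=s^2$, and $\Theta(\theta)=\theta^{2j}$, where $j$ is an integer with $(j+1)\alpha>3$.

For (i), let $\mathcal Z$ be a compact nowhere dense set that has positive measure in every neighborhood of $0$. Every closed set is the zero set of a nonnegative $C^\infty$ function, and scaling gives the Lipschitz bound on $\phi$. Choose a nonincreasing sequence $a_j\in(0,1]$ with $\omega(\sqrt{a_j})\le j^{-4}$, and put

$$\Theta(\theta)=\sum_{j\ge1}2^{-j}a_j\,\kappa(\theta-1/j),$$

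where $\kappa(t)=e^{-1/t}$ for $t>0$ and $\kappa(t)=0$ otherwise. If $0<\theta\le1$ and $j$ is the least index with $1/j<\theta$, then $\Theta(\theta)\le a_j$. The left side of (23) is thus at most $\theta^4$. The points covered by the claim have positive measure because $\Psi$ is a diffeomorphism. □

Positive measure in (i) cannot be strengthened to nonempty interior. If $P$ is regular and $C^\infty$ on $K$, its rank is locally constant on a dense open subset. At a point $y^*$ of that subset, apply (14) with $y_b=y^*$ and with $e$ ranging over the vertices of a small full-dimensional simplex in $E$ centered at $0$. The functions $f_e$ are $C^\infty$. The constraints

$$f_e(\Pi_Lx)+(y^*+e)^Tx\le\tau,$$

with $x$ confined to a small ball about $P(y^*)$, are all active at $(P(y),\frac12\|P(y)\|^2)$ for $y$ near $y^*$. Their gradients in $x$ are the vertices of a simplex in $P^{-1}(P(y))$ that contains $y$ in its relative interior. With $G=\tau$, they define a class-$C^\infty$ lift.

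We turn finally to strong lifts, for which the best class can be any integer $p\ge2$. The last step of the next proof is the usual Taylor expansion argument for smooth sums of squares; see [4].

**Theorem 4.3.** *Let $q$ be a positive definite form of degree $2p$ on $\mathbb R^k$, where $p\ge2$. Let $\Omega=\Omega_w$ with $w(s,b)=q(s)$, and let $y^*=(0,0,-1)$.*

(i) *There is a strong class-$C^p$ lift at $y^*$ with one extra variable.*

(ii) *If $q$ is a sum of $l$ squares of forms, there is a strong class-$C^\infty$ lift at $y^*$ with $l$ extra variables.*

(iii) *If there is a strong class-$C^{p+1}$ lift at $y^*$ in $\mathbb R^m$, then $q$ is a sum of $m$ squares of forms.*

*Proof.* Here $W=\frac12b^2q$, so

$$x(s,b)=\big(s,\ bq,\ \tfrac12\|s\|^2+\tfrac12b^2q\big),\qquad v(s,b)=\big(s-\tfrac12b^2\nabla q,\ b,\ -1\big).$$

For (i), take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$, and define

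$$a(s)=\sqrt{q(s)},\qquad\gamma(s,u)=u\,a(s)\,\chi(u/\|s\|),\qquad\gamma(0,u)=0 .$$

The function $\gamma$ is smooth off the origin and positively homogeneous of degree $p+1$. It is therefore $C^p$, with $\nabla^2\gamma(0)=0$. For (ii), write $q=\|a\|^2$, where $a$ is a vector of $l$ forms of degree $p$, and put $\gamma(s,u)=u^Ta(s)$.

In either case, the functions

$$g_\pm(s,\zeta,\tau,u)=\tfrac12\|s\|^2+\tfrac12\|u\|^2-\tau\pm(\zeta-\gamma(s,u))$$

are convex on $\{\|(s,u)\|\le\rho\}$ for small $\rho$, and their gradients are linearly independent. Let $\hat\Omega$ be the part of this region where $g_\pm\le0$. The graph

$$\hat S=\{\|(s,u)\|<\rho,\ g_+=g_-=0\}$$

is an identifiable surface of the required class. Let $\pi$ delete $u$, and let $G(z)=\frac12\|\pi z\|^2$.

For $y=\Psi(s,b,\mu)$ near $y^*$, put $u=b\,a(s)$ and $z(y)=(x(s,b),u)$. For small $s\ne0$ we have $\|u\|<\|s\|$, so the cutoff in (i) equals $1$ near $(s,u)$. In both cases, and also when $s=0$,

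$$\gamma=bq,\qquad\nabla_s\gamma=\tfrac12b\nabla q,\qquad b\nabla_u\gamma=u .$$

Hence $z(y)\in\hat S$, and

$$\tfrac12\mu(1+b)\nabla g_++\tfrac12\mu(1-b)\nabla g_-=(\mu v(s,b),0)=-\nabla\ell_y(z(y)).$$

Thus $z(y)$ solves (3) with positive multipliers. At $z^*=0$, the Hessian of the Lagrangian has quadratic form $2\|s\|^2+\zeta^2+\tau^2+\|u\|^2$, so the lift is strong.

For (iii), let $y(s)=\Psi(s,0,1)$ and $d=(0,1,0)$. At $(s,0,1)$ we have $\partial_bx=q(s)d$ and $\partial_b\Psi=(1+q(s))d$. By Lemma 2.3,

$$\frac{q(s)}{1+q(s)}=d^TP'(y(s))d=f(s)^TM(y(s))^{-1}f(s), \tag{27}$$

where $f(s)=J(y(s))^Td$ is $C^p$ and has at most $m$ components. It follows that $f(s)=O(\|s\|^p)$. Taylor's theorem then gives $f(s)=f_p(s)+o(\|s\|^p)$, where $f_p$ is a vector of forms of degree $p$. Replace $s$ by $ts$ in (27), divide by $t^{2p}$, and let $t\downarrow0$. The result is

$$q=\|M(y^*)^{-1/2}f_p\|^2 . \qquad □$$

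**Corollary 4.4.** *In each of the following, $\Omega$ is convex and semialgebraic, and $P$ is regular and real analytic near $y^*$.*

(i) *For every $p\ge2$, there are $\Omega$ and $y^*$ with a strong class-$C^p$ lift but no strong class-$C^{p+1}$ lift. One can take $n=6$ for $p=2$ and $n=5$ for $p\ge3$.*

(ii) *For every $m$, there are $\Omega\subset\mathbb R^5$ and $y^*$ for which strong class-$C^\infty$ lifts exist, but all of them have more than $m$ variables.*

*Proof.* By Hilbert's theorem [10], there are nonnegative forms that are not sums of squares in four variables of degree $4$, and in three variables of each even degree at least $6$. By [5], there is no bound on the number of squares needed to represent sums of squares in $\mathbb R[s_1,s_2]$. Homogenization gives, for each $m\ge3$, a ternary form of degree at least $4$ that is a sum of squares but not of $m$ squares.

In a fixed degree, both the sums of squares and the sums of $m$ squares form closed sets. Adding a small positive multiple of $\|s\|^{2p}$, itself a sum of squares, therefore makes these forms positive definite and preserves the stated properties. Now apply Lemma 4.1 and Theorem 4.3. □

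The bound on the number of variables in Theorem 3.5 thus has no counterpart for strong class-$C^\infty$ lifts.

One question remains open. We saw in §2 that a class-$C^1$ lift requires (2) throughout a neighborhood of $y^*$. We do not know whether that condition alone is sufficient, since the proof of Theorem 3.5 also uses the differentiability and invertibility conditions.

## References

[1] P. Assouad, *Plongements lipschitziens dans* $\mathbb R^n$, Bull. Soc. Math. France, 111 (1983), pp. 429–448.

[2] D. Azagra and C. Mudarra, *Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$*, Proc. London Math. Soc., 114 (2017), pp. 133–158; theorem numbering from arXiv:1507.03931.

[3] J. Bolte, A. Daniilidis, and A. S. Lewis, *Generic optimality conditions for semialgebraic convex programs*, Math. Oper. Res., 36 (2011), pp. 55–70.

[4] J.-M. Bony, F. Broglia, F. Colombini, and L. Pernazza, *Nonnegative functions as squares or sums of squares*, J. Funct. Anal., 232 (2006), pp. 137–147.

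[5] M. D. Choi, Z. D. Dai, T. Y. Lam, and B. Reznick, *The Pythagoras number of some affine algebras and local algebras*, J. Reine Angew. Math., 336 (1982), pp. 45–82.

[6] D. Drusvyatskiy and A. S. Lewis, *Optimality, identifiability, and sensitivity*, Math. Program., 147 (2014), pp. 467–498; extended version, arXiv:1207.6628.

[7] J. C. Dunn, *On the convergence of projected gradient processes to singular critical points*, J. Optim. Theory Appl., 55 (1987), pp. 203–216.

[8] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, *Lifting for simplicity: Concise descriptions of convex sets*, SIAM Rev., 64 (2022), pp. 866–918.

[9] S. Fitzpatrick and R. R. Phelps, *Differentiability of the metric projection in Hilbert space*, Trans. Amer. Math. Soc., 270 (1982), pp. 483–501.

[10] D. Hilbert, *Über die Darstellung definiter Formen als Summe von Formenquadraten*, Math. Ann., 32 (1888), pp. 342–350.

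[11] R. B. Holmes, *Smoothness of certain metric projections on Hilbert space*, Trans. Amer. Math. Soc., 184 (1973), pp. 87–100.

[12] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[13] A. S. Lewis and J. Liang, *Partial smoothness and constant rank*, arXiv:1807.03134, 2018.

[14] C. Scheiderer, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 26–44.

[15] Y. Wang, J. Ma, and S. Fattahi, *On the absence of identifiable manifolds in finite-max composite optimization*, arXiv:2608.16684, 2026.

[16] S. J. Wright, *Identifiable surfaces in constrained optimization*, SIAM J. Control Optim., 31 (1993), pp. 1063–1079.
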